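\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.5cm]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\st}{\leq_{\rm st}}
\newcommand{\VaR}{{\rm VaR}}
\newcommand{\JMES}{{\rm JMES}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\textbf{On Exchange Couplings and Sharp Bounds for Joint Marginal Expected Shortfall under Several Stress Events}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
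Systemic risk measures such as CoVaR, MES and the joint marginal expected shortfall (JMES) quantify spillover by comparing the law of a loss under two stress scenarios. This paper proves a general coupling theorem for such comparisons. An exchange moves two points by opposite nonzero vectors that depend only on the difference of the points. Any two probability densities on $\RR^n$ or $\ZZ^n$ have a coupling whose difference avoids every open set on which a continuous, nondegenerate exchange never lowers the product of the densities. The densities need not be smooth or log-concave. The theorem contains the Holley--Preston inequality and extends Efron's monotonicity theorem to any number of linear constraints. For linear portfolios of independent log-concave factors, real or integer-valued, we find the smallest closed set that controls the effect of shifting a box of stress conditions. For real-valued factors, and for nondegenerate normal vectors, we obtain the exact range of the change in JMES under several stress events, and a necessary and sufficient condition for JMES to increase with a stress level. For integer factors with bounded integer exposures, we obtain bounds that do not depend on the size of the portfolio. Finally, we show that the joint tail function of a bivariate Student $t$ copula with nonnegative correlation is ${\rm TP}_2$ on $[1/2,1)^2$, although it is never ${\rm TP}_2$ on the whole unit square.
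\end{abstract}

\section{Introduction}

A stress test asks what happens to the loss of one institution when other parts of the financial system are in distress. Two questions arise for any measure built in this way. Does a more severe scenario produce a larger value? By how much can the value change? With several stress events neither answer is obvious, because distress in one market can explain away distress in another.

We first fix some notation. For a random variable (r.v.) $X$ and $p\in(0,1)$, let $\VaR_p[X]=\inf\{x:\PP(X\le x)\ge p\}$. We put $\VaR_0[X]=-\infty$, so that level zero imposes no condition. The \textit{Conditional Value-at-Risk} (CoVaR), the \textit{Conditional Expected Shortfall} (CoES) and the \textit{Marginal Expected Shortfall} (MES) are a quantile, an expected shortfall and the mean of $[Y\mid X>\VaR_\alpha[X]]$; see \citet{AB}, \citet{MS} and \citet{APPR}. \citet{DLZ} treat general distortion risk measures of this law. Extending the joint expected shortfall of \citet{JTY}, \citet{PZZ} introduced the \textit{Joint Marginal Expected Shortfall}
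\[
\JMES_{\alpha,\beta}[Y|X]=\EE[Y\mid X>\VaR_\alpha[X],\,Y>\VaR_\beta[Y]],
\]
and measured spillover by its increments in $\alpha$.

\citet{PZZ} proved that JMES increases in $\alpha$ when the joint tail function of the copula is totally positive of order 2 (${\rm TP}_2$). They left the case of a group of stressed risks for future study. Work on multivariate versions of CoVaR and CoES, such as \citet{OSS} and \citet{WLPZ}, also starts from dependence assumptions, for instance a multivariate totally positive (${\rm MTP}_2$) copula. Such assumptions give the direction of a change but not its size, and they fail in basic models. A normal vector in which $Y$ is a noisy sum of two independent risks is not ${\rm MTP}_2$. The Student $t$ copula, for which \citet{PZZ} invoke their monotonicity theorem, does not satisfy its hypothesis (Example \ref{ex:tglobal}).

We compare the two stressed laws directly, by coupling them. Let $f_0$ and $f_1$ be their densities. Suppose that whenever two points differ by $h$, they can be moved by $\xi(h)\ne0$ and $-\xi(h)$ without lowering the product of the densities. Our main theorem says, under mild conditions on $\xi$, that the two laws can be coupled so that the difference $h$ never occurs. One coupling does this for all such $h$ at once. A question about conditional laws thus becomes a question about pairs of points.

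In relation to earlier work, the contributions are as follows.
\begin{enumerate}[(i)]
\item Theorem \ref{thm:exchange} holds for arbitrary densities and arbitrary continuous, nondegenerate exchanges. The inequality of \citet{Holley} and \citet{Preston} is the case of the exchange that replaces two points by their minimum and maximum. For that exchange and related four-function inequalities, see \citet{KR} and \citet{MMR}. We are not aware of an earlier criterion that allows a general exchange.

\item \citet{Efron} showed that independent log-concave r.v.'s are stochastically increasing in their sum, and \citet{SW} studied dependent pairs. Theorem \ref{thm:factor} allows any number of weighted sums, on $\RR^n$ or $\ZZ^n$, and identifies the optimal set of displacements. It is a counterpart for conditional laws of the sensitivity theorems of \citet{CGST} for linear and integer programs. Bounded-displacement couplings were obtained by \citet{KMP} for log-Lipschitz perturbations of strongly log-concave laws. Theorem \ref{thm:factor} allows hard constraints and needs no strong log-concavity.

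\item For real-valued log-concave factors and for normal vectors, Theorem \ref{thm:sharp} gives the exact range of the change in JMES under several stress events. Corollary \ref{cor:mono} characterizes monotonicity in each level. In these two models this settles the direction and the size of spillover for the multivariate extension proposed by \citet{PZZ}. Theorem \ref{thm:lattice} gives bounds for default indicators and claim counts that do not depend on the number of positions.

\item Theorem \ref{thm:mixture} treats a class of normal variance mixtures that includes the Student $t$ laws, for nonnegative thresholds raised in proportion. It supplies the missing justification for the monotonicity observed in the application of \citet{PZZ}.
\end{enumerate}

The proof of Theorem \ref{thm:exchange} repeatedly conditions two independent samples on their sum. This operation has a long history. \citet{BL} used it to prove Pr\'ekopa's theorem, and iterated doubling underlies recent proofs of Gaussian extremality; see \citet{Milman} and the work of Nakamura and Tsuji discussed there. On finite product spaces a closely related operation is the folding of \citet{vdBG}, which \citet{Gandolfi} iterated to reprove the FKG inequality. What we add is that the iteration, applied to two different laws, converges to a coupling and preserves every exchange inequality.

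Section \ref{sec:prelim} collects definitions and known results. Section \ref{sec:exchange} defines JMES for several stress events and states the coupling theorem. Section \ref{sec:factor} compares scenarios in factor and normal models, and Section \ref{sec:mixture} does so for normal variance mixtures. Sections \ref{sec:examples} and \ref{sec:application} contain examples and applications, and Section \ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

The word ``increasing'' means nondecreasing, and inequalities between vectors are coordinatewise. We write $w_J$ for a subvector, $A_{J,S}$ for the submatrix with rows $J$ and columns $S$, and $\Sigma_J$ for $\Sigma_{J,J}$. The vector of ones is $\one$. Every conditioning event described by thresholds or intervals is assumed to have positive probability.

\subsection{Stochastic orders and total positivity}

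We write $U\st V$ if $\PP(U>x)\le\PP(V>x)$ for all $x$. A \textit{coupling} of two laws is a pair of random vectors with these laws, defined on one probability space. If a coupling satisfies $U\le V$ almost surely (a.s.), then $U\st V$.

A nonnegative function $f$ of two variables is ${\rm TP}_2$ if
\[
f(x,y)f(x',y')\ge f(x,y')f(x',y)\quad\text{for }x\le x',\ y\le y'.
\]
The \textit{joint tail function} of a bivariate copula $C$ is $\overline C(u,v)=1-u-v+C(u,v)$.

\subsection{Log-concavity}

A function $g\ge0$ on $\RR^n$ is \textit{log-concave} if $\log g$ is concave, the value $-\infty$ being allowed. A function $g\ge 0$ on $\ZZ$ is log-concave if its support is an interval and $g(k)^2\ge g(k-1)g(k+1)$ for all $k$. Normal, uniform, logistic, exponential, Bernoulli, binomial, geometric and Poisson laws are log-concave. On $\RR$ and on $\ZZ$, log-concavity gives
\begin{equation}\label{eq:lc}
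g(x+\xi)\,g(x+h-\xi)\ge g(x)\,g(x+h)\quad\text{whenever $\xi$ lies between $0$ and $h$.}
\end{equation}
We also use the theorem of \citet{Prekopa}: integrating out some of the variables of a log-concave function leaves a log-concave function.

\subsection{The conformal order}

For vectors $u$ and $w$ we write $u\sqsubseteq w$ if each $u_i$ lies between $0$ and $w_i$, endpoints included. The \textit{Graver basis} of an integer matrix $M$ is the set of $\sqsubseteq$-minimal nonzero integer vectors in $\ker M$ \citep{Graver}. By induction on the $\ell^1$ norm, every integer vector $w\in\ker M$ is a sum of Graver elements $u$ with $u\sqsubseteq w$.

\begin{lemma}[\citealp{EHK}]\label{lem:graver}
If an integer matrix has $d$ rows and entries of absolute value at most $K$, then every element of its Graver basis has $\ell^1$ norm at most $(2dK+1)^d$.
\end{lemma}

\section{JMES and exchange couplings}\label{sec:exchange}

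\subsection{JMES under several stress events}

Let $X=(X_1,\dots,X_d)$ be the stressed risks and $Y$ the loss of interest. For thresholds $t\in[-\infty,\infty)^d$ and $y\in[-\infty,\infty)$, put
\[
Y_{t,y}=[\,Y\mid X_1>t_1,\dots,X_d>t_d,\ Y>y\,].
\]

\begin{definition}
For $\alpha\in[0,1)^d$ and $\beta\in[0,1)$, let $t_j=\VaR_{\alpha_j}[X_j]$ and $y=\VaR_\beta[Y]$. We define
\[
\JMES_{\alpha,\beta}[Y|X]=\EE[Y_{t,y}],\qquad
\Delta\JMES_{\alpha,\alpha',\beta}[Y|X]=\JMES_{\alpha',\beta}[Y|X]-\JMES_{\alpha,\beta}[Y|X],
\]
whenever these quantities exist.
\end{definition}

For $d=1$ these are the measures of \citet{PZZ}. For $\beta=0$ the first one is the MES. The multivariate CoVaR, CoES and conditional distortion risk measures are functionals of the law of $Y_{t,-\infty}$ that respect $\st$ and commute with adding constants. Hence bounds in the order $\st$ apply to all of them.

\subsection{The coupling theorem}

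Let $G=\RR^p\times\ZZ^q\subset\RR^n$, where $n=p+q$, and let $m$ be the product of Lebesgue and counting measure. A \textit{density} is a Borel function $f:G\to[0,\infty)$ with $\int f\,\dif m=1$.

\begin{definition}\label{def:exchange}
An \textit{exchange} for the densities $(f_0,f_1)$ is a pair $(N,\xi)$, where $N$ is open in $G$ and $\xi:N\to G\setminus\{0\}$ is continuous, with the following properties.
\begin{enumerate}[(E1)]
\item For all $x\in G$ and $h\in N$,
\[
f_0\big(x+\xi(h)\big)\,f_1\big(x+h-\xi(h)\big)\ \ge\ f_0(x)\,f_1(x+h).
\]
\item (Nondegeneracy.) There is a constant $c$ such that $m\{h\in N:h-2\xi(h)\in E\}\le c\,m(E)$ for all Borel sets $E$.
\end{enumerate}
\end{definition}

Condition (E2) holds if $\xi$ is constant. On $\ZZ^n$ one may take $N$ to be a single point, so only (E1) matters. On $\RR^n$, (E2) holds if $\xi$ is Lipschitz with constant less than $1/2$, since $h\mapsto h-2\xi(h)$ then has a Lipschitz inverse.

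\begin{theorem}\label{thm:exchange}
Any two densities $f_0$ and $f_1$ on $G$ have a coupling $(Z^0,Z^1)$ such that, almost surely,
\[
Z^1-Z^0\notin N\quad\text{for every exchange $(N,\xi)$ for $(f_0,f_1)$.}
\]
\end{theorem}

The vector $\xi(h)$ may point in any direction, and it need not bring the two points closer. The set of remaining differences need not be convex.

\begin{remark}
Suppose that $f_0(x\wedge x')f_1(x\vee x')\ge f_0(x)f_1(x')$ for all $x,x'$. Take $N=\{h:h\not\ge0\}$ and $\xi(h)=h\wedge0$. Then (E1) is the assumed inequality. Moreover $h-2\xi(h)=(|h_1|,\dots,|h_n|)$, so (E2) holds with $c=2^n$. The conclusion $Z^0\le Z^1$ is the Holley--Preston inequality.
\end{remark}

\section{Comparison results for factor and normal models}\label{sec:factor}

\subsection{The optimal set of displacements}

Let $G=\RR^n$ or $G=\ZZ^n$. For a real $d\times n$ matrix $A$ and $v\in\RR^d$, define
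\[
Q(A,v)=\{h\in G:\ \text{no }\xi\in G\setminus\{0\}\text{ satisfies both }\xi\sqsubseteq h\text{ and }A\xi\sqsubseteq Ah-v\}.
\]
A \textit{box} is a product of $d$ intervals, which may be unbounded or reduced to points.

\begin{theorem}\label{thm:factor}
Let $G=\RR^n$ or $G=\ZZ^n$.
\begin{enumerate}[(i)]
\item Let $Z$ have independent coordinates with log-concave densities, and let $B$ be a box. Then $[Z\mid AZ\in B]$ and $[Z\mid AZ\in B+v]$ have a coupling $(Z^0,Z^1)$ with $Z^1-Z^0\in Q(A,v)$ a.s.
\item The set $Q(A,v)$ is closed. It is the smallest closed set for which (i) holds for all such $Z$ and all boxes $B$.
\end{enumerate}
\end{theorem}

For $A=(1,\dots,1)$, $G=\RR^n$ and $v>0$, we have $Q(A,v)=\{h\ge0:\sum_ih_i\le v\}$. This is Efron's theorem for conditioning on intervals.

\begin{remark}
Some dependent factors are covered as well. Suppose that the density of $Z$ contains further terms $w(c\cdot z)$, with $w$ log-concave on $\RR$. Then (i) holds after each such $c$ is appended to $A$ as a row with shift zero. Indeed, the proof uses only that \eqref{eq:lc} holds for the term attached to each row.
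\end{remark}

\subsection{Sharp bounds and monotonicity}

We consider two models. Each has a finite set $\Gamma\subset\RR^d$ of \textit{slope vectors}.
\begin{enumerate}
\item[(F)] $X=AZ$ and $Y=b\cdot Z$, where $A$ and $b$ are fixed, $b$ and the rows of $A$ are nonzero, and $Z$ has independent coordinates with arbitrary log-concave densities on $\RR$. The set $\Gamma$ consists of $0$ and, for each nonsingular square submatrix $A_{J,S}$, the vector $\gamma$ that vanishes outside $J$ and satisfies $\gamma_J^\top A_{J,S}=b_S^\top$.
\item[(N)] $(X,Y)$ is normal with a fixed positive definite covariance matrix. Write $\Sigma={\rm Cov}(X)$ and $\sigma={\rm Cov}(X,Y)$. The set $\Gamma$ consists of $0$ and, for each nonempty $J\subset\{1,\dots,d\}$, the vector $\gamma$ that vanishes outside $J$ and satisfies $\gamma_J=\Sigma_J^{-1}\sigma_J$.
\end{enumerate}
In (F), $\gamma$ replicates the exposure of $Y$ to the factors in $S$ by a combination of the risks in $J$. In (N), it is the vector of regression coefficients of $Y$ on $X_J$. For $v\in\RR^d$ put
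\[
L(v)=\min_{\gamma\in\Gamma}\gamma\cdot v,\qquad U(v)=\max_{\gamma\in\Gamma}\gamma\cdot v.
\]

\begin{theorem}\label{thm:sharp}
Assume model {\rm(F)} or {\rm(N)}, and let $v\in\RR^d$.
\begin{enumerate}[(i)]
\item For all thresholds $t$ and $y$,
\[
Y_{t,y}+L(v)\ \st\ Y_{t+v,y}\ \st\ Y_{t,y}+U(v).
\]
In particular, if $v_j=\VaR_{\alpha'_j}[X_j]-\VaR_{\alpha_j}[X_j]$ for all $j$, then
\[
L(v)\le\Delta\JMES_{\alpha,\alpha',\beta}[Y|X]\le U(v)\quad\text{for every }\beta\in[0,1).
\]
\item The infimum and supremum of $\EE[Y_{t+v,y}]-\EE[Y_{t,y}]$ are $L(v)$ and $U(v)$. They are taken over all thresholds and, in model {\rm(F)}, over all factor laws. Both are approached already with $y=-\infty$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:mono}
Assume model {\rm(F)} or {\rm(N)}, and fix $j$. The following statements are equivalent, where in model {\rm(F)} statements (b)--(d) are required for all factor laws.
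\begin{enumerate}[(a)]
\item $\gamma_j\ge0$ for every $\gamma\in\Gamma$.
\item $Y_{t,y}$ is stochastically increasing in $t_j$, for all values of the other thresholds.
\item $\JMES_{\alpha,\beta}[Y|X]$ is increasing in $\alpha_j$, for all values of the other levels.
\item Statement (c) holds for $\beta=0$, that is, for the MES.
\end{enumerate}
In model {\rm(N)}, statement (a) says that ${\rm Cov}(X_j,Y\mid X_I)\ge0$ for every $I\subset\{1,\dots,d\}\setminus\{j\}$.
\end{corollary}

Statement (b) is preserved by strictly increasing transformations of the coordinates. Condition (a) is therefore sufficient for every vector that has the same copula and continuous marginals, however heavy their tails are.

\subsection{Integer-valued factors}

When the factors are default indicators or claim counts, unequal exposures can destroy monotonicity even for one stress event. The next result bounds the effect independently of the number $n$ of positions.

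\begin{theorem}\label{thm:lattice}
Let $Z$ have independent log-concave coordinates on $\ZZ$, and let $X=AZ$. Assume that $A$ has integer entries of absolute value at most $K\ge1$, and let $v\in\ZZ^d$.
\begin{enumerate}[(i)]
\item The coupling in Theorem \ref{thm:factor} satisfies $\|Z^1-Z^0\|_1\le(2dK+1)^d\,\|v\|_1$.
\item Suppose that $d=1$, $A=(a_1,\dots,a_n)$ with all $a_i\ge1$, and $v>0$. Then the coupling satisfies $\sum_i(Z_i^0-Z_i^1)_+\le K-1$, and this constant is best possible.
\item In the setting of (ii), let $Y=b\cdot Z$ with $b\ge0$, and put $b^*=\max_ib_i$. Then, for all $t$ and $y$,
\[
Y_{t,-\infty}-(K-1)b^*\st Y_{t+v,-\infty}\qquad\text{and}\qquad Y_{t,y}-Kb^*\st Y_{t+v,y}.
\]
\end{enumerate}
\end{theorem}

In the setting of (iii), raising the stress level by any amount therefore lowers CoVaR, CoES and MES by at most $(K-1)b^*$, and JMES by at most $Kb^*$.

\section{Comparison results for normal variance mixtures}\label{sec:mixture}

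Let $(X^\circ,Y^\circ)$ be a centered vector as in model (N), with slope set $\Gamma$. Let
\begin{equation}\label{eq:mixture}
(X,Y)=R\,(X^\circ,Y^\circ),
\end{equation}
where $R>0$ is independent of $(X^\circ,Y^\circ)$ and $\log R$ has a log-concave density. The Student $t$ law with $\nu>0$ degrees of freedom is of this form, since the density of $\log R$ is then proportional to $\exp(-\nu r-\nu e^{-2r}/2)$. So are the symmetric generalized hyperbolic laws and the lognormal volatility mixtures.

\begin{theorem}\label{thm:mixture}
Assume \eqref{eq:mixture}. Let $t\in[0,\infty)^d$ satisfy $\gamma\cdot t\ge0$ for all $\gamma\in\Gamma$. Then
\[
(\lambda,y)\mapsto\PP(X>\lambda t,\ Y>y)
\]
is ${\rm TP}_2$ on $[0,\infty)^2$. Hence $Y_{\lambda t,y}$ is stochastically increasing in $\lambda\ge0$ for every $y\ge0$.
\end{theorem}

\begin{corollary}\label{cor:t}
Let a vector with continuous marginals have the copula of \eqref{eq:mixture}, where $(X^\circ,Y^\circ)$ has unit variances. Suppose that $\one^\top\Sigma_J^{-1}\sigma_J\ge0$ for every nonempty $J$. Then its $\JMES_{\alpha\one,\beta}$ is increasing in the common level $\alpha\in[1/2,1)$, for every $\beta\in[1/2,1)$.

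In particular, the joint tail function of the bivariate Student $t$ copula is ${\rm TP}_2$ on $[1/2,1)^2$ for every $\nu>0$ and every correlation parameter $\rho\in[0,1)$.
\end{corollary}

For $d\le2$, the condition of the corollary is just $\sigma\ge0$.

\section{Examples}\label{sec:examples}

\subsection{Explicit bounds}

\begin{example}[One stress event]
In model (F) with $d=1$, let $X=a\cdot Z$. The slopes are $0$ and the ratios $b_i/a_i$ with $a_i\ne0$. So JMES increases in $\alpha$ for all factor laws if and only if $a_ib_i\ge0$ for all $i$. In that case, for $0<\alpha\le\alpha'$,
\[
0\le\Delta\JMES_{\alpha,\alpha',\beta}[Y|X]\le\max_{i:a_i\ne0}\frac{b_i}{a_i}\,\big(\VaR_{\alpha'}[X]-\VaR_\alpha[X]\big).
\]
\end{example}

\begin{example}[Two stress events]
Consider model (F) with three factors.
\begin{enumerate}[(i)]
\item Let $X=(Z_1,Z_2)$ and $Y=Z_1+Z_2+Z_3$. Then $\Gamma=\{0,(1,0),(0,1),(1,1)\}$, and JMES increases in both levels. With normal factors the vector is not ${\rm MTP}_2$, because $X_1$ and $X_2$ are negatively correlated given $Y$.
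\item Let $X=(Z_1,Z_1+Z_2)$ and $Y=Z_1+2Z_2+Z_3$. Then $\Gamma=\{0,(1,0),(0,1),(0,2),(-1,2)\}$. Raising $t_1$ by one unit changes JMES by an amount in $[-1,1]$, and both endpoints are approached, although no loading is negative. Raising both thresholds by one unit changes it by an amount in $[0,2]$.
\end{enumerate}
\end{example}

\subsection{The role of the assumptions}

\begin{example}[Log-concavity cannot be dropped]
Let $X=Y=Z$, where $\PP(Z>z)=z^{-\kappa}$ for $z\ge1$ and $\kappa>1$. Then $\EE[Y\mid X>t]=\kappa t/(\kappa-1)$ for $t\ge1$. Its slope exceeds the bound $U(1)=1$.
\end{example}

\begin{example}[The $t$ copula on the whole square]\label{ex:tglobal}
Let $(X,Y)$ be standard bivariate $t$ with $|\rho|<1$. Given $Y=y$, the r.v. $X$ has the law of
\[
\rho y+\sqrt{\frac{(\nu+y^2)(1-\rho^2)}{\nu+1}}\;T,
\]
where $T$ has a $t$ law with $\nu+1$ degrees of freedom. So, as $y\to\infty$, $\PP(X>x\mid Y>y)$ tends to a constant less than one that does not depend on $x$. For very negative $x$ this constant is smaller than $\PP(X>x)$. If $\overline C$ were ${\rm TP}_2$ on $[0,1]^2$, we would have $\PP(X>x\mid Y>y)\ge\PP(X>x)$ for all $x$ and $y$. Hence it is not.
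\end{example}

\begin{example}[Raising one threshold under heavy tails]\label{ex:tone}
Let $(X_1,X_2,Y)$ be standard trivariate $t$ with $\nu>1$. Let the correlation parameter of $X_1$ and $X_2$ be $\rho$, and let $\sigma=0$, so that $\Gamma=\{0\}$. Then $\EE[Y_{t,0}]=\sqrt{2/\pi}\,\EE[R\mid X>t]$. At $t=(0,1)$, its derivative in $t_1$ has the sign of
\[
\EE[R\mid X_1>0,X_2>1]-\EE[R\mid X_1=0,X_2>1].
\]
The first term is at most $\EE[R]/\PP(X_1>0,X_2>1)$, which stays bounded as $\rho\uparrow1$. The conditional law of $R^{-2}$ given $X=x$ is a gamma law, and it gives $\EE[R\mid X=x]=c_\nu(\nu+x^\top\Sigma^{-1}x)^{1/2}$ with $c_\nu>0$. So the second term is at least $c_\nu(1-\rho^2)^{-1/2}$, and the derivative is negative for $\rho$ close to one. Thus Corollary \ref{cor:mono} does not extend to $t$ laws, even at levels of at least $1/2$.
\end{example}

\section{Two applications}\label{sec:application}

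\textit{Stock indices.} \citet{PZZ} fitted Student $t$ copulas to the losses of five stock indices, each paired with the S\&P 500. The fitted correlation parameters lie between $0.17$ and $0.53$. They observed that JMES rises when $\alpha$ moves from $0.95$ to $0.97$, and attributed this to the ${\rm TP}_2$ property of $\overline C$. That property fails by Example \ref{ex:tglobal}. Corollary \ref{cor:t} shows that the conclusion is nevertheless correct for these copulas, for all $\alpha,\beta\ge1/2$ and all continuous marginals.

\textit{Interbank exposures.} Bilateral exposures are often unobserved and are sampled conditionally on the row and column totals of the exposure matrix \citep[see][]{GV}. Suppose that, before conditioning, the entries are independent and log-concave on $\ZZ$. Raise the total of row $i$ and the total of column $j$ by one unit, and let $h$ be the difference of the two matrices in the coupling of Theorem \ref{thm:factor}.

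Read the positive entries of $h$ as arcs from rows to columns, and the negative entries as arcs from columns to rows. Then $h$ is an integer unit flow from row $i$ to column $j$. A directed cycle would give a nonzero $\xi\sqsubseteq h$ with $A\xi=0$, which is excluded. Hence the two matrices differ by $\pm1$ along one simple path and agree elsewhere. No exposure changes by more than one unit, whatever the size of the network.

\section{Concluding remarks}\label{sec:conclusion}

Theorem \ref{thm:exchange} turns pointwise exchange inequalities into a coupling of two arbitrary densities. For independent log-concave factors it gives the optimal set of displacements under shifts of a box of linear conditions. For real-valued factors and for normal vectors, it gives the exact range of the change in JMES and characterizes monotonicity in each stress level.

Our results for normal variance mixtures are less complete. They require nonnegative thresholds that move in proportion, and the condition on $\Gamma$ is only shown to be sufficient. Example \ref{ex:tone} shows that monotonicity in a single level needs a different criterion for $t$ laws, and we do not know that criterion. We also have not determined the best constants in Theorem \ref{thm:lattice}(i) or in the second bound of Theorem \ref{thm:lattice}(iii).

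\appendix
\section{Proofs of main results}

\subsection{Proof of Theorem \ref{thm:exchange}}

\underline{Step 1: Construction.} Start from $(f_0^0,f_1^0)=(f_0,f_1)$. Given $(f_0^k,f_1^k)$, let $p_k=f_0^k*f_1^k$ and draw $S_{k+1}$ with density $p_k$. Almost surely $0<p_k(S_{k+1})<\infty$. Writing $s=S_{k+1}$, put
\begin{equation}\label{eq:fold}
f_0^{k+1}(x)=\frac{f_0^k(x)f_1^k(s-x)}{p_k(s)},\qquad
f_1^{k+1}(x)=\frac{f_1^k(x)f_0^k(s-x)}{p_k(s)}.
\end{equation}
Let $\mu_i^k$ be the law with density $f_i^k$, and let $\mathcal F_k=\sigma(S_1,\dots,S_k)$. We may realize $S_{k+1}$ as $V_0+V_1$, where, given $\mathcal F_k$, the vectors $V_0$ and $V_1$ are independent with laws $\mu_0^k$ and $\mu_1^k$. Then $\mu_i^{k+1}$ is the conditional law of $V_i$ given $\mathcal F_{k+1}$. Hence $\int\varphi\,\dif\mu_i^k$ is a bounded martingale for every bounded Borel function $\varphi$.

Apply the martingale convergence theorem to a countable dense subset of the continuous functions vanishing at infinity. It follows that $\mu_i^k$ converges vaguely, a.s., to a random measure $\pi_i$ on $G$ of mass at most one. By bounded convergence, $\EE[\pi_i]=\mu_i^0$. So $\pi_i$ has mass one a.s., and the convergence is weak.

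\underline{Step 2: The limits are point masses.} Fix $\theta\in\mathbb Q^n$ and put $\chi(x)=e^{\mathrm{i}\theta\cdot x}$. Let $a_k=\int\chi\,\dif\mu_0^k$ and $b_k=\int\chi\,\dif\mu_1^k$. Since $a_{k+1}=\EE[\chi(V_0)\mid\mathcal F_{k+1}]$,
\[
\EE\big[(a_{k+1}-a_k)\overline{\chi(S_{k+1})}\ \big|\ \mathcal F_k\big]
=\EE\big[\overline{\chi(V_1)}\ \big|\ \mathcal F_k\big]-a_k\overline{a_k}\,\overline{b_k}
=\overline{b_k}\,(1-|a_k|^2).
\]
Therefore $\EE[|b_k|(1-|a_k|^2)]\le\EE|a_{k+1}-a_k|\to0$. So the characteristic functions of the limits satisfy
\[
\hat\pi_1(\theta)\,\big(1-|\hat\pi_0(\theta)|^2\big)=0
\]
a.s. for all rational $\theta$, and by continuity for all $\theta$. Since $\hat\pi_1\ne0$ near the origin, $|\hat\pi_0|=1$ near the origin. Thus $\pi_0$ is a point mass. By symmetry, so is $\pi_1$.

Write $\pi_i=\delta_{Z^i}$. Because $\EE[\pi_i]=\mu_i^0$, the vector $Z^i$ has density $f_i$. This is the coupling.

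\underline{Step 3: Exchanges are preserved.} Suppose that $(N,\xi)$ satisfies (E1) for $(f_0^k,f_1^k)$. Let $x'-x=h\in N$ and $\xi=\xi(h)$. By \eqref{eq:fold},
\[
p_k(s)^2f_0^{k+1}(x+\xi)f_1^{k+1}(x'-\xi)
=\big[f_0^k(x+\xi)f_1^k(x'-\xi)\big]\big[f_0^k(s-x'+\xi)f_1^k(s-x-\xi)\big].
\]
The pairs $(x,x')$ and $(s-x',s-x)$ both have difference $h$. Applying (E1) to each bracket shows that the right side is at least $p_k(s)^2f_0^{k+1}(x)f_1^{k+1}(x')$. By induction, every exchange for $(f_0,f_1)$ is an exchange for every $(f_0^k,f_1^k)$.

\underline{Step 4: Exclusion.} Fix an outcome at which all steps are defined and $\mu_i^k\to\delta_{Z^i}$ weakly for $i=0,1$. Suppose that $Z^1-Z^0\in N$ for some exchange $(N,\xi)$. Since $N$ is open and $\xi$ is continuous and nonzero, there are open neighborhoods $O_i$ of $Z^i$ such that
\[
x'-x\in N\quad\text{and}\quad x+\xi(x'-x)\notin O_0\qquad\text{for all }x\in O_0,\ x'\in O_1.
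\]
Put $H(x,x')=f_0^k(x)f_1^k(x')$ for $x\notin O_0$, and $H(x,x')=0$ otherwise. Using Step 3, then the translation $x\mapsto x-\xi(h)$, and then (E2), we obtain
\begin{align*}
\mu_0^k(O_0)\,\mu_1^k(O_1)
&\le\int_N\int_GH\big(x+\xi(h),\,x+h-\xi(h)\big)\,m(\dif x)\,m(\dif h)\\
&=\int_N\int_GH\big(x,\,x+h-2\xi(h)\big)\,m(\dif x)\,m(\dif h)\\
&\le c\int_G\int_GH(x,x+h)\,m(\dif x)\,m(\dif h)=c\,\big(1-\mu_0^k(O_0)\big).
\end{align*}
As $k\to\infty$, the left side tends to one and the right side to zero. This is a contradiction. The exceptional null set does not depend on $(N,\xi)$, so the proof is complete. \qed

\subsection{Proof of Theorem \ref{thm:factor}}

\underline{Proof of (i):} Let $g_i$ be the density of $Z_i$, let $a_j$ be the rows of $A$, and let $B=\prod_jB_j$. The two conditional densities are
\[
f_k(z)\propto\prod_ig_i(z_i)\prod_j1_{B_j}(a_j\cdot z-kv_j),\qquad k=0,1.
\]
Suppose that
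\begin{equation}\label{eq:conf}
\xi\sqsubseteq h\quad\text{and}\quad A\xi\sqsubseteq Ah-v.
\end{equation}
In $f_0(x)f_1(x+h)$, the two arguments of $g_i$ differ by $h_i$, and those of $1_{B_j}$ differ by $a_j\cdot h-v_j$. Each of these functions is log-concave. Applying \eqref{eq:lc} term by term gives $f_0(x+\xi)f_1(x+h-\xi)\ge f_0(x)f_1(x+h)$ for all $x$.

Let $h\notin Q(A,v)$, and choose $\xi\ne0$ satisfying \eqref{eq:conf}. If $G=\ZZ^n$, then $(\{h\},\xi)$ is an exchange. If $G=\RR^n$, replace $\xi$ by $\xi/2$. Every nonzero coordinate of $\xi$ and of $A\xi$ then lies strictly inside its permitted interval. So \eqref{eq:conf} holds, with the same $\xi$, throughout a neighborhood $N$ of $h$, and $(N,\xi)$ is an exchange. This shows that $Q(A,v)$ is closed, and (i) follows from Theorem \ref{thm:exchange}.

\underline{Proof of (ii):} Let $h\in Q(A,v)$ and $e=Ah-v$. Suppose first that $G=\ZZ^n$. Let $Z$ be uniform on $\{z\in G:z\sqsubseteq h\}$, and let $B=\{w\in\RR^d:w\sqsubseteq e\}$. By the definition of $Q(A,v)$, the event $AZ\in B$ occurs exactly when $Z=0$. Next write $Z=h-\xi$, so that $\xi\sqsubseteq h$. Then $AZ\in B+v$ means $e-A\xi\sqsubseteq e$, that is, $A\xi\sqsubseteq e$. So this event occurs exactly when $Z=h$. Every coupling therefore has difference $h$.

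If $G=\RR^n$, enlarge all the intervals by $\varepsilon$ at both ends. Both events then have positive probability. By compactness, the supports of the two conditional laws shrink to $\{0\}$ and $\{h\}$ as $\varepsilon\downarrow0$. Hence any closed set satisfying (i) contains $h$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

We regard $Y$ as coordinate $0$, and put $\tilde v=(0,v)$ and $B=(y,\infty)\times\prod_j(t_j,\infty)$. The two scenarios are then $(Y,X)\in B$ and $(Y,X)\in B+\tilde v$. For (i), it suffices to couple them so that the change in $Y$ lies in $[L(v),U(v)]$.

\underline{Proof of (i) in model (F):} Let $\tilde A$ be $A$ with $b$ added as row $0$. By Theorem \ref{thm:factor}, it is enough to show that $b\cdot h\in[L(v),U(v)]$ for every $h\in Q(\tilde A,\tilde v)$.

Put $e=\tilde Ah-\tilde v$. Let $P$ be the polyhedron of all $(h',e')$ with $\tilde Ah'-e'=\tilde v$ such that each coordinate is zero or has the sign of the corresponding coordinate of $(h,e)$. If $P$ were unbounded, it would have a recession direction $(\xi,\tilde A\xi)$ with $\xi\ne0$. A small multiple of this direction would satisfy $(\xi,\tilde A\xi)\sqsubseteq(h,e)$, which is excluded. So $(h,e)$ is a convex combination of vertices of $P$.

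Let $(h',e')$ be a vertex, let $S$ be the support of $h'$, and let $J_0=\{j:e'_j=0\}$. If $S$ is empty or $0\in J_0$, then $b\cdot h'=0$. In the remaining case, the columns of $\tilde A_{J_0,S}$ are linearly independent, since otherwise the vertex could be moved in two opposite directions within $P$. Choose $J\subset J_0\subset\{1,\dots,d\}$ such that $A_{J,S}$ is square and nonsingular. Then $h'_S=A_{J,S}^{-1}v_J$, and $b\cdot h'=\gamma\cdot v$ for the corresponding $\gamma\in\Gamma$. Since $0\in\Gamma$, the claim follows.

\underline{Proof of (i) in model (N):} After centering, write $(Y,X)=\tilde AZ$, where $Z$ is standard normal in $\RR^{d+1}$ and $\tilde A$ is invertible with rows $a_0,\dots,a_d$. Put $\tilde\Sigma=\tilde A\tilde A^\top$. We apply Theorem \ref{thm:exchange} to the two conditional densities of $Z$. Since
\[
|x+\xi|^2+|x+h-\xi|^2-|x|^2-|x+h|^2=-2\,\xi\cdot(h-\xi),
\]
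inequality (E1) holds whenever $\xi\cdot(h-\xi)\ge0$ and $\tilde A\xi\sqsubseteq\tilde Ah-\tilde v$.

For a given $h$, put $e=\tilde Ah-\tilde v$ and write $h=-\tilde A^\top w$. Suppose that $w_je_j<0$ for some $j$. Choose $\xi$ with $a_j\cdot\xi=\varepsilon e_j$ and $a_l\cdot\xi=0$ for $l\ne j$. Then $\xi\cdot h=-\varepsilon w_je_j>0$. For small $\varepsilon>0$, both conditions above hold with this $\xi$ in a neighborhood of $h$. Hence the difference $h$ in the coupling a.s. satisfies $w_je_j\ge0$ for all $j$.

Consider such an $h$, and let $J=\{j:w_j\ne0\}$. If $J$ is empty, then $h=0$. Otherwise put $s_j=e_j/w_j\ge0$ for $j\in J$, and $D={\rm diag}(s_j)$. The rows in $J$ of the identity $e=-\tilde\Sigma w-\tilde v$ give $w_J=-(\tilde\Sigma_J+D)^{-1}\tilde v_J$. So the change in $Y$ is
\[
a_0\cdot h=\tilde\Sigma_{0,J}(\tilde\Sigma_J+D)^{-1}\tilde v_J.
\]
For any square matrix $M$ indexed by $J$,
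\[
\det(M+D)=\sum_{I\subset J}\det(M_I)\prod_{j\in J\setminus I}s_j.
\]
Apply this to $M=\tilde\Sigma_J$ and to $M=\tilde\Sigma_J+\tilde v_J\tilde\Sigma_{0,J}$, and use $\det(W+xz^\top)=\det(W)(1+z^\top W^{-1}x)$. This gives
\[
a_0\cdot h=\sum_{I\subset J}p_I\,\tilde\Sigma_{0,I}\tilde\Sigma_I^{-1}\tilde v_I,\qquad
p_I=\frac{\det(\tilde\Sigma_I)\prod_{j\in J\setminus I}s_j}{\det(\tilde\Sigma_J+D)}.
\]
The weights $p_I$ are nonnegative and sum to one. (This weighted-average form of a least squares solution is classical; see \citealp{BT}.) The quantity $\tilde\Sigma_{0,I}\tilde\Sigma_I^{-1}\tilde v_I$ is zero for empty $I$. It equals $\tilde v_0=0$ if $0\in I$, and it equals $\gamma\cdot v$ for some $\gamma\in\Gamma$ otherwise. Thus $a_0\cdot h\in[L(v),U(v)]$.

\underline{Proof of (ii):} We show that $\gamma\cdot v$ is approached for each $\gamma\in\Gamma$. For $\gamma=0$, set all thresholds equal to $-\infty$.

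Next let $(X_J,Y)$ be centered normal with $\Sigma_J$ nonsingular, and let $\gamma_J=\Sigma_J^{-1}\sigma_J$. Take $y=-\infty$ and $t_j=-\infty$ for $j\notin J$. Then $\EE[Y_{t,y}]=\gamma_J\cdot\EE[X_J\mid X_J>t_J]$. For $t_J=\lambda\Sigma_J\one+w$, the excess $X_J-t_J$ has conditional density proportional to
\[
\exp\big(-\lambda\,\one\cdot x-w^\top\Sigma_J^{-1}x-\tfrac12x^\top\Sigma_J^{-1}x\big),\qquad x>0.
\]
Substituting $x=x'/\lambda$ and using dominated convergence shows that its mean tends to zero as $\lambda\to\infty$. Taking $w=0$ and $w=v_J$, we obtain $\EE[Y_{t+v,y}]-\EE[Y_{t,y}]\to\gamma_J\cdot v_J$. This settles model (N).

In model (F), let $A_{J,S}$ be nonsingular. Take centered normal factors with variance $1$ for $i\in S$ and variance $\varepsilon$ for $i\notin S$. As $\varepsilon\downarrow0$,
\[
\Sigma_J^{-1}\sigma_J\to(A_{J,S}A_{J,S}^\top)^{-1}A_{J,S}b_S=(A_{J,S}^\top)^{-1}b_S,
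\]
which is the required slope vector. The previous paragraph now applies. \qed

\subsection{Proof of Corollary \ref{cor:mono}}

Let $v$ be a positive multiple of the $j$th unit vector. Under (a) we have $L(v)=0$, so Theorem \ref{thm:sharp}(i) gives (b). The value $t_j=-\infty$ is included by passing to the limit. Clearly (b) implies (c), and (c) implies (d).

If (a) fails, then $L(v)<0$. The proof of Theorem \ref{thm:sharp}(ii) then gives a normal example in which the MES decreases when $t_j$ is raised. All thresholds in that example are values of VaR, so (d) fails.

Finally, the coefficient of $X_j$ in the regression of $Y$ on $X_{I\cup\{j\}}$ is ${\rm Cov}(X_j,Y\mid X_I)/{\rm Var}(X_j\mid X_I)$. \qed

\subsection{Proof of Theorem \ref{thm:lattice}}

\underline{Proof of (i):} Let $h\in Q(A,v)$ and $e=Ah-v$. Let $V$ be a matrix whose $\|v\|_1$ columns are signed unit vectors with sum $-v$. Then $(h,e,\one)$ lies in the kernel of $[A,\,-I,\,V]$. Write it as a sum of Graver elements that lie below it in the order $\sqsubseteq$.

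An element whose last block vanishes would have the form $(\xi,A\xi,0)$ with $\xi\ne0$ satisfying \eqref{eq:conf}. This is impossible. Hence there are at most $\|v\|_1$ elements, and Lemma \ref{lem:graver} gives the bound.

\underline{Proof of (ii):} We use the following fact, which is a form of the bound of \citet{Lambert}.

\begin{quote}
Let a finite multiset of integers, each at most $K$, have a positive sum and no nonempty zero-sum part. Then it has at most $K-1$ negative terms.
\end{quote}

To prove it, list the terms as follows. Take a negative term if one remains and the running sum is positive. Otherwise take a positive term, which is possible because the total is positive. The running sums are distinct, since there is no zero-sum part. While negative terms remain, the running sum is at most $K$. So the negative terms are taken at distinct running sums in $\{1,\dots,K\}$. From the last negative term onwards, the first positive running sum also lies in $\{1,\dots,K\}$, and no negative term is taken there. This proves the fact.

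For $h\in\ZZ^n$ and $e=a\cdot h-v$, form the multiset consisting of $|h_i|$ copies of ${\rm sign}(h_i)a_i$ for each $i$, and $|e|$ copies of $-{\rm sign}(e)$. Its sum is $v>0$. A nonempty zero-sum part cannot consist only of the copies of $-{\rm sign}(e)$. It therefore defines a vector $\xi\ne0$ with $\xi\sqsubseteq h$ and $a\cdot\xi\sqsubseteq e$. If $h\in Q(A,v)$, there is no such part, and the fact gives $\sum_i(-h_i)_+\le K-1$.

For sharpness, let $K\ge2$ and $X=KZ_1+Z_2$. Let $Z_1$ be Bernoulli with parameter $\varepsilon^K$, and let $Z_2$ be binomial with parameters $K-1$ and $\varepsilon$. As $\varepsilon\downarrow0$, the law of $Z$ given $X>K-2$ tends to the point mass at $(0,K-1)$. Its law given $X>K-1$ tends to the point mass at $(1,0)$. So the constant $K-1$ cannot be reduced.

\underline{Proof of (iii):} The first inequality follows from (ii). For the second, add $b$ as a row with shift zero. Let $h$ belong to the set $Q$ of this enlarged system, and suppose that $b\cdot h<-Kb^*$.

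Split the multiset above into minimal zero-sum blocks and a remainder with no zero-sum part. The remainder has sum $v$, so it has at most $K-1$ negative terms. Each block has at most $K$ negative terms, because the fact applies after one negative term is removed.

The remainder contributes at least $-(K-1)b^*$ to $b\cdot h$. So the vector $\xi$ of some block has $b\cdot\xi<0$. It also has $b\cdot\xi\ge-Kb^*>b\cdot h$. Hence $\xi\sqsubseteq h$, $a\cdot\xi\sqsubseteq a\cdot h-v$ and $b\cdot\xi\sqsubseteq b\cdot h$, which contradicts $h\in Q$. Therefore $b\cdot h\ge-Kb^*$, and Theorem \ref{thm:factor} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:mixture}}

\underline{Step 1: The normal component.} Put
\[
f(u,w)=\PP(X^\circ>e^ut,\ Y^\circ>e^w),\qquad(u,w)\in\RR^2.
\]
This function is positive and continuous. Since $t\ge0$, the set $\{(x,y,u,w):x>e^ut,\ y>e^w\}$ is convex. So $f$ is log-concave by Pr\'ekopa's theorem.

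The hypothesis gives $L(v)=0$ for every positive multiple $v$ of $t$. By Theorem \ref{thm:sharp}(i), with $y=e^w$, the ratio $f(u,w')/f(u,w)$ is increasing in $u$ whenever $w<w'$. Thus $f$ is ${\rm TP}_2$.

Let $g$ be the density of $\log R$. We have to show that
\[
F(u,w)=\PP(X>e^ut,\ Y>e^w)=\int f(u-r,w-r)\,g(r)\,\dif r
\]
is ${\rm TP}_2$.

\underline{Step 2: Two exchanges for $f$.} For points $P$ and $P'=P+D$ in $\RR^2$, the inequality $f(P+E)f(P'-E)\ge f(P)f(P')$ holds in each of the following cases:
\begin{enumerate}[(a)]
\item $E=\theta D$ with $0\le\theta\le1$;
\item $D_1\ge0$ and $E=(0,-\varepsilon)$ with $0\le\varepsilon\le-D_2$.
\end{enumerate}
Case (a) is log-concavity. In case (b), the ${\rm TP}_2$ property and then log-concavity in the second variable give
\[
\frac{f(P_1,P_2-\varepsilon)}{f(P_1,P_2)}\ge\frac{f(P'_1,P_2-\varepsilon)}{f(P'_1,P_2)}\ge\frac{f(P'_1,P'_2)}{f(P'_1,P'_2+\varepsilon)}.
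\]

\underline{Step 3: The coupling.} Fix $u_0<u_1$, put $\delta=u_1-u_0$, and let $I$ be a bounded interval of positive length. Consider the densities
\[
f_k(w,r)\propto f(u_k-r,\,w-r)\,g(r)\,1_I(w),\qquad k=0,1.
\]
If two points differ by $h=(h_1,h_2)$, the corresponding arguments of $f$ differ by $D=(\delta-h_2,\,h_1-h_2)$. An exchange by $\xi$ moves these arguments by $\pm E$, where $E=(-\xi_2,\,\xi_1-\xi_2)$. So (E1) holds if $\xi\sqsubseteq h$ and $E$ is as in (a) or (b).

Let $h^*$ satisfy $h^*_1<0$. We define an exchange on a small neighborhood of $h^*$, with a sufficiently small $\theta\in(0,1/2)$.
\begin{itemize}
\item If $h^*_2<0$, take $\xi(h)=\theta(h_1-\delta,\,h_2-\delta)$. Then $\xi(h)\sqsubseteq h$ and $E=\theta D$.
\item If $h^*_2\ge0$, take $\xi(h)=\theta(h_1-\delta,\,(h_2-\delta)_+)$. Again $\xi(h)\sqsubseteq h$. For $h_2\ge\delta$ we have $E=\theta D$. For $h_2<\delta$ we have $D_1>0$ and $E=(0,\theta(h_1-\delta))$. Since $D_2=h_1-h_2$ is negative and bounded away from zero near $h^*$, case (b) applies.
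\end{itemize}
In both cases $\xi$ is nonzero and $\theta$-Lipschitz, so (E2) holds. Theorem \ref{thm:exchange} therefore gives a coupling with $h_1\ge0$ a.s. Hence the law on $I$ with density proportional to $F(u_0,\cdot)$ is stochastically smaller than the law on $I$ with density proportional to $F(u_1,\cdot)$.

\underline{Step 4: Conclusion.} For an interval $I$, put
\[
q(I)=\int_IF(u_1,w)\,\dif w\Big/\int_IF(u_0,w)\,\dif w.
\]
If $I'$ and $I''$ are adjacent and $I'$ lies on the left, Step 3 applied to $I'\cup I''$ gives $q(I')\le q(I'')$. For $w<w'$, it follows that
\[
q([w-\varepsilon,w])\le q([w,w'])\le q([w',w'+\varepsilon]).
\]
Since $F$ is positive and continuous, letting $\varepsilon\downarrow0$ shows that $F(u_1,w)/F(u_0,w)$ is increasing in $w$. Thus $F$ is ${\rm TP}_2$. The cases $\lambda=0$ and $y=0$ follow by continuity.

Finally, for $y'\ge y\ge0$,
\[
\PP(Y_{\lambda t,y}>y')=\frac{\PP(X>\lambda t,\,Y>y')}{\PP(X>\lambda t,\,Y>y)},
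\]
which is increasing in $\lambda$ by the ${\rm TP}_2$ property. \qed

\subsection{Proof of Corollary \ref{cor:t}}

In \eqref{eq:mixture} with unit variances, all coordinates have the same continuous symmetric law. Levels of at least $1/2$ therefore correspond to nonnegative thresholds, and a common level $\alpha$ corresponds to a threshold vector $\lambda\one$. Apply Theorem \ref{thm:mixture} with $t=\one$.

A vector with the same copula and continuous marginals is obtained by increasing transformations of the coordinates. These leave the stress events unchanged up to null sets and preserve $\st$. For $d=1$ the hypothesis is $\rho\ge0$, and the ${\rm TP}_2$ property passes to $\overline C$ under the increasing change of variables from thresholds to levels. \qed

\end{document}
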